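\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\aS}{\tilde{\mathcal{S}}}
\newcommand{\aT}{\tilde{T}}
\newcommand{\aR}{\tilde{R}}
\newcommand{\opt}{\mathrm{opt}}

\title{A Short Proof of the Guarantee for Robust Abstract Value Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Jothimurugan, Bastani and Alur that robust abstract value iteration converges and returns a nearly optimal option policy. The performance bound follows from one identity, which compares the true return of a policy with the lower value computed by the algorithm. The argument uses no auxiliary lemmas, no induction and no upper value function. It also gives a smaller bound, valid without the original restriction on the transition gap. As by-products, we improve the companion guarantee for reachability tasks and determine the worst-case loss of the algorithm.
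\end{abstract}

\section{INTRODUCTION}

In hierarchical reinforcement learning, a long task is solved by choosing among \emph{options}, each of which runs for many time steps. \citet{jba} plan over finitely many \emph{subgoal regions}, with options that lead from one region to another. The outcome of an option depends on where in a region it starts, so the process on regions need not be Markov. Their algorithm, \emph{robust abstract value iteration (R-AVI)}, therefore solves two finite models. The lower model replaces each reward and transition weight by its infimum over the starting region, and the upper model uses the supremum. The output is a greedy policy $\tilde\rho$ for the lower model.

Their main result (Theorem 3.2 of their paper) states that R-AVI converges and bounds the loss of $\tilde\rho$ against the best option policy. The proof places the true values between the lower and upper values, and then estimates the distance between these two. It takes six lemmas, four Bellman operators, and four inductions over the iterates of those operators.

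We compare true returns with the lower value directly. The return of any option policy satisfies the recursion of the lower model, up to a surplus made of the reward and transition weight that this model discards. The surplus is (i) nonnegative, so $\tilde\rho$ earns at least the lower value, and (ii) small, so no option policy earns much more. Both conclusions are read from the same identity. Since the discarded weight multiplies a true return, whose range is known, the abstract values need no preliminary estimate. Appendix~\ref{app:main} contains the whole proof, including convergence. The other two parts of the appendix prove the by-products.

\textbf{Illustrative example.}
A robot shuttles between two doorways and earns $1$ for each attempted crossing, with discount $0.9$. An aligned robot always crosses and stays aligned. A misaligned robot stays misaligned, and at each attempt it jams permanently with probability $0.05$. The discounted weight of a crossing is thus $0.9$ or $0.855$. The lower model keeps $0.855$ and has value $1/0.145\approx6.9$. It discards a weight of at most $0.045$, which leads to a return between $0$ and $10$, so the surplus lies between $0$ and $0.45$. For these parameters the loss bound of \citet{jba} is $90$. Our short proof gives $9$, and Theorem~\ref{thm:tight} gives $0.45/0.145\approx3.1$, which is exactly what the aligned robot earns above the lower value.

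\textbf{Related work.}
The only earlier proof of the theorem that we know is that of \citet{jba}. We keep their contraction argument for convergence, in condensed form, and replace their proof of the performance bound. For reachability tasks, we also use their way of cutting an optimal trajectory into pieces.

There has been much work on error bounds for approximate models, and our tools come from it. Bounds based on monotonicity and contraction go back to \citet{denardo} and \citet{porteus}, and interval models were studied by \citet{givan}. Our identity is the add-and-subtract step in the usual proof of the simulation lemma \citep{kearns}; see \citet[Appendix A]{lobel}. The usual route from that lemma to a policy guarantee applies it twice and loses a factor of two, which the stated theorem does not allow. We avoid this loss because the errors of the lower model have one sign. The same principle underlies the analysis of pessimistic value iteration by \citet{jin}, and \citet{petrik} use robustness to improve loss bounds for state aggregation. Our contribution is to show that these ideas reduce the analysis of R-AVI to one calculation.

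There has also been work on value loss under state and action abstraction \citep{abel,cipollone}. Most closely related, \citet{lobel} prove a tight simulation lemma for options on a finite state space by tracking the overlap of two state distributions. Our Theorem~\ref{thm:tight} has the same form as their bound, with regions in place of states. The idea of not counting lost probability twice is theirs, and our matching example adapts their construction.

\section{PROBLEM FORMULATION}

\textbf{Background.}
Consider a Markov decision process (MDP) with state space $\mathcal S$, rewards $R(s,a)\in[0,1]$, discount $\gamma\in[0,1)$ and initial distribution $\eta_0$. The state and action spaces may be continuous and the transition kernel is arbitrary. All sets and policies are measurable. We write $J(\pi)$ for the expected discounted return of $\pi$ from $\eta_0$, and $\pi^*$ for an optimal deterministic stationary policy, with value function $V^*$. Every discounted return lies in $[0,H]$, where
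\[
H=\frac{1}{1-\gamma}.
\]

\textbf{Problem formulation.}
We use the setting of \citet{jba}. Let $\aS$ be a finite family of disjoint nonempty subsets of $\mathcal S$, called subgoal regions, with union $\bar S$. We denote regions by $x$ and $y$. The distribution $\eta_0$ is concentrated on a region $x_0$.

\begin{definition}
A \emph{subgoal transition} from $x$ is an option that may start at any state of $x$. It follows a fixed policy until the first time $\tau\in\{1,2,\ldots,\infty\}$ at which the state lies in $\bar S\setminus x$.
\end{definition}

Let $\mathcal O$ be a finite set of subgoal transitions. In any pair $(x,o)$ or $(s,o)$, the option is understood to be available there. A region with no option, such as the goal region below, receives a placeholder that ends the episode, with zero reward and zero transition weights. For an option $o$ started at $s$, put
\[
R_\opt(s,o)=\E\Big[\sum_{i<\tau}\gamma^iR(s_i,a_i)\Big],
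\qquad
\aT(s,o,y)=\E\big[\gamma^\tau\,\mathbf 1(s_\tau\in y)\big].
\]
Terms containing $\gamma^\tau$ are zero when $\tau=\infty$. As $\tau\ge1$ and the regions are disjoint,
\begin{equation}\label{eq:mass}
\sum_{y}\aT(s,o,y)\le\gamma .
\end{equation}
An \emph{option policy} $\rho$ selects an option at each $s\in\bar S$, and $\pi_\rho$ denotes its execution in the MDP. Let $V^\rho(s)\in[0,H]$ be its expected return from $s$, so that $J(\pi_\rho)=\E_{s\sim\eta_0}V^\rho(s)$. Splitting the return at the end of the first option gives the Bellman equation \citep{sutton}
\begin{equation}\label{eq:bellman}
V^\rho(s)=R_\opt(s,\rho(s))+\E\big[\gamma^\tau V^\rho(s_\tau)\big].
\end{equation}
We write $\rho^*$ for an optimal option policy. The following assumption is used only in the comparison with $\pi^*$.

\begin{assumption}\label{as:reach}
The MDP is deterministic and $\gamma>0$. Every state of a designated goal region $x_g$ is absorbing. A step from outside $x_g$ into $x_g$ has reward $1$, and all other steps have reward $0$.\footnote{The condition $\gamma>0$ is implicit in \citet{jba}, whose proof for this case divides by $\gamma$.}
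\end{assumption}

\section{ROBUST ABSTRACT VALUE ITERATION}

\textbf{Algorithm.}
The lower model consists of
\[
\aR_{\inf}(x,o)=\inf_{s\in x}R_\opt(s,o),
\qquad
\aT_{\inf}(x,o,y)=\inf_{s\in x}\aT(s,o,y),
\]
and the upper model $\aR_{\sup},\aT_{\sup}$ is defined with suprema. For $z\in\{\inf,\sup\}$, R-AVI iterates the map
\begin{equation}\label{eq:vi}
(F_zU)(x)=\max_{o}\Big[\aR_z(x,o)+\sum_y\aT_z(x,o,y)\,U(y)\Big]
\end{equation}
on $\mathbb R^{\aS}$. We say that R-AVI \emph{converges} if each map has a unique fixed point and its iterates tend to that point from every initial vector. Let $L$ be the fixed point of $F_{\inf}$, and put
\[
Q(x,o)=\aR_{\inf}(x,o)+\sum_y\aT_{\inf}(x,o,y)\,L(y),
\qquad\text{so that}\qquad L(x)=\max_oQ(x,o).
\]
These are $\tilde V^*_{\inf}$ and $\tilde Q^*_{\inf}$ in the original notation. On each region $x$, the output policy $\tilde\rho$ selects an option maximizing $Q(x,\cdot)$, with ties broken arbitrarily.

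\textbf{Bound vs.\ $\rho^*$.}
The gaps between the two models are
\[
\ep_T=\max_{x,o,y}\,(\aT_{\sup}-\aT_{\inf})(x,o,y),
\qquad
\ep_R=\max_{x,o}\,(\aR_{\sup}-\aR_{\inf})(x,o).
\]
The surplus described in the introduction will be at most
\[
c=\ep_R+|\aS|\,\ep_T H .
\]

\begin{assumption}\label{as:gap}
The number $\lambda=\gamma+|\aS|\ep_T$ is less than $1$.
\end{assumption}

\begin{theorem}\label{thm:main}
If Assumption~\ref{as:gap} holds, then R-AVI converges and
\[
J(\pi_{\rho^*})-J(\pi_{\tilde\rho})
\;\le\;\frac{c}{1-\gamma}
\;\le\;\frac{(1-\gamma)\ep_R+|\aS|\ep_T}{(1-\gamma)\big(1-(\gamma+|\aS|\ep_T)\big)} .
\]
Convergence of the lower iteration and the first inequality hold even without the assumption.
\end{theorem}

Convergence together with the outer inequality is Theorem 3.2 of \citet{jba}.

\textbf{Constructing subgoal transitions.}
Now suppose that Assumption~\ref{as:reach} holds, and let $E\subseteq\aS\times\aS$ be a set of edges. For each $(x,y)\in E$ with $x\notin\{y,x_g\}$, the \emph{ideal subgoal transition} $o_{xy}$ maximizes $\aT_{\sup}(x,o,y)$ over all subgoal transitions $o$ from $x$. A maximizer exists because the possible values lie in $\{0,\gamma,\gamma^2,\ldots\}$.

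\textbf{Bound vs.\ $\pi^*$.}
Consider a trajectory $s_0,\ldots,s_t$ that starts in $x_0$ and first meets $x_g$ at time $t$. Set $i_0=0$. While $i_j<t$, let $i_{j+1}$ be the first time after $i_j$ at which the trajectory lies in a region other than $x_j$, and call that region $x_{j+1}$. This yields the \emph{itinerary} $x_0,\ldots,x_k=x_g$, with $i_k=t$.

\begin{assumption}\label{as:bottleneck}
In the itinerary of every such trajectory, $(x_j,x_{j+1})\in E$ for all $j<k$.
\end{assumption}

This is the bottleneck assumption as \citet{jba} explain it and use it in their proof. It holds automatically for their default choice $E=\aS\times\aS$. Their formal statement also lets the sequence $x_0,\ldots,x_k$ skip regions that the trajectory visits. We show in Appendix~\ref{app:global} that the guarantee fails under that reading.

\begin{theorem}\label{thm:global}
If Assumptions~\ref{as:reach} and~\ref{as:bottleneck} hold and $\mathcal O$ consists of the ideal subgoal transitions, then
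\[
J(\pi^*)-J(\pi_{\tilde\rho})\le\max\Big\{\ep_R,\ \frac{\ep_T}{1-\gamma}\Big\}.
\]
\end{theorem}

The right side is at most $c$. Theorem 3.4 of \citet{jba} gives $c/(1-\lambda)$ and also requires Assumption~\ref{as:gap}.

\textbf{Worst-case loss.}
A closer reading of the identity behind Theorem~\ref{thm:main} gives the best possible bound against $\rho^*$.

\begin{theorem}\label{thm:tight}
Let $\kappa=(|\aS|-1)\ep_T$. For any finite set of subgoal transitions,
\[
J(\pi_{\rho^*})-J(\pi_{\tilde\rho})\le\frac{\ep_R+\kappa H}{1-\gamma+\kappa}.
\]
For all parameters with $|\aS|\ge2$, $0<\gamma<1$, $0\le\ep_R\le1$ and $0\le\kappa\le\gamma$, equality holds for some instance and some way of breaking ties.
\end{theorem}

\textbf{Implications.}
The original bound diverges as $\lambda\to1$. Our results show that (i) this divergence comes from the upper model, which plays no part in choosing $\tilde\rho$, and (ii) for deterministic reachability, the guarantee depends on the regions only through the gaps and the bottleneck condition, however many regions there are.

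\section{CONCLUSIONS}

We have derived the performance guarantee for R-AVI from a single comparison between true returns and the lower value. The same comparison yields the worst-case loss. Like the original analysis, ours assumes that the lower model is known exactly. Extending it to models estimated from rollouts is a direction for future work.

\appendix
\section{Proofs of Theorems}

We regard $L$ also as a function on $\bar S$ that is constant on each region.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsubsection{Proof of Convergence}

By \eqref{eq:mass}, the nonnegative weights $\aT_{\inf}(x,o,\cdot)$ sum to at most $\gamma$, and hence the weights $\aT_{\sup}(x,o,\cdot)$ sum to at most $\lambda$. Each bracket in \eqref{eq:vi} is therefore Lipschitz in $U$ for the maximum norm, with constant $\gamma$ or $\lambda$ respectively, and so is the maximum over $o$. Banach's fixed point theorem applies to $F_{\inf}$ always, and to $F_{\sup}$ when $\lambda<1$. \qed

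\subsubsection{Proof of Performance Bound}

Fix any option policy $\rho$, and define the finite numbers
\[
m=\min\Big\{0,\ \inf_{\bar S}\,(V^\rho-L)\Big\},
\qquad
M=\max\Big\{0,\ \sup_{\bar S}\,(V^\rho-L)\Big\}.
\]
Take a region $x$ and a state $s\in x$. Write $o=\rho(s)$, $p_y=\aT(s,o,y)$ and $q_y=\aT_{\inf}(x,o,y)$. Grouping \eqref{eq:bellman} by the region in which $o$ stops gives $V^\rho(s)=R_\opt(s,o)+\sum_yp_yv_y$, where $v_y$ is a weighted average of $V^\rho$ over $y$ (any such average if $p_y=0$). Subtracting the definition of $Q$,
\begin{equation}\label{eq:key}
V^\rho(s)-Q(x,o)
=\underbrace{R_\opt(s,o)-\aR_{\inf}(x,o)+\sum_y(p_y-q_y)\,v_y}_{\in\,[0,\;c]}
\;+\;\underbrace{\sum_yq_y\,\big(v_y-L(y)\big)}_{\in\,[\gamma m,\;\gamma M]} .
\end{equation}
The first range holds because the reward difference is in $[0,\ep_R]$, each $p_y-q_y$ is in $[0,\ep_T]$, and each $v_y$ is in $[0,H]$. The second holds because each $v_y-L(y)$ is in $[m,M]$, this interval contains $0$, and $\sum_yq_y\le\gamma$.

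Since $Q(x,o)\le L(x)$, the identity gives $V^\rho-L\le c+\gamma M$ on $\bar S$. Hence $M\le c+\gamma M$, that is, $M\le c/(1-\gamma)$.

If $\rho=\tilde\rho$, then $Q(x,o)=L(x)$, and the identity gives $V^{\tilde\rho}-L\ge\gamma m$ on $\bar S$. Hence $m\ge\gamma m$, that is, $m=0$.

Applying the first conclusion to $\rho^*$ and the second to $\tilde\rho$, we obtain
\begin{equation}\label{eq:sandwich}
V^{\rho^*}-\frac{c}{1-\gamma}\;\le\;L\;\le\;V^{\tilde\rho}\qquad\text{on }\bar S.
\end{equation}
Averaging over $\eta_0$ proves the first inequality of the theorem. The second reads $c/(1-\gamma)\le c/(1-\lambda)$, which holds because $\gamma\le\lambda<1$. \qed

\subsection{Proof of Theorem~\ref{thm:global}}\label{app:global}

Let $D=\max\{\ep_R,\ep_T/(1-\gamma)\}$. Iterating $F_{\inf}$ from zero shows that $L\ge0$. A reward is collected at most once, so \eqref{eq:sandwich} gives $L\le V^{\tilde\rho}\le1$. It therefore suffices to show that $L(x_0)\ge V^*(s_0)-D$ for each $s_0\in x_0$.

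This is clear if $V^*(s_0)=0$. Otherwise the trajectory of $\pi^*$ from $s_0$ enters the goal at a time $t\ge1$. Take its itinerary, and for $j<k$ put
\[
n_j=i_{j+1}-i_j,\qquad w_j=\gamma^{\,t-i_j-1},\qquad o_j=o_{x_jx_{j+1}} .
\]
The option $o_j$ exists by Assumption~\ref{as:bottleneck}. The subgoal transition from $x_j$ that follows $\pi^*$, when started at $s_{i_j}$, stops in $x_{j+1}$ after $n_j$ steps. Since $o_j$ is ideal,
\[
\aT_{\sup}(x_j,o_j,x_{j+1})\ge\gamma^{n_j}.
\]
We show that $L(x_j)\ge w_j-D$ by downward induction on $j$. For $s\notin x_g$ we have $R_\opt(s,o)=\aT(s,o,x_g)/\gamma$, so
\[
L(x_{k-1})\ge\aR_{\sup}(x_{k-1},o_{k-1})-\ep_R\ge\gamma^{n_{k-1}-1}-\ep_R\ge w_{k-1}-D .
\]
For $j<k-1$, keep only the term of $Q(x_j,o_j)$ with $y=x_{j+1}$. Using $0\le L\le1$ and the inductive hypothesis,
\[
L(x_j)\ge(\gamma^{n_j}-\ep_T)\,L(x_{j+1})
\ge\gamma^{n_j}(w_{j+1}-D)-\ep_T
\ge w_j-\gamma D-\ep_T
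\ge w_j-D .
\]
Since $w_0=V^*(s_0)$, the theorem follows. \qed

\medskip
\textbf{Why regions cannot be skipped.}
Take three states $u,v,g$, each forming its own region, with start $u$ and goal $g$. Every action at $u$ leads to $v$. At $v$, one action leads to $u$ and the other to $g$. Let $E=\{(u,g),(v,u)\}$. The endpoints of any trajectory from $u$ to $g$ form an edge, so the version of the assumption that permits skipping holds. The regions are singletons, so $\ep_T=\ep_R=0$. However, the only ideal option at $u$ stops at $v$, and the only one at $v$ returns to $u$. Thus $J(\pi_{\tilde\rho})=0$, whereas $J(\pi^*)=\gamma$.

\subsection{Proof of Theorem~\ref{thm:tight}}

\textbf{Upper bound.}
Return to \eqref{eq:key} with $\rho=\rho^*$, and let $\mu=\sum_y(p_y-q_y)$. An option never stops in its own region, so $p_x=q_x=0$ and $\mu\le\kappa$. By \eqref{eq:mass}, $\sum_yq_y\le\gamma-\mu$. Iterating $F_{\inf}$ from zero gives $L\ge0$, so $M\le H$. Therefore
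\[
V^{\rho^*}(s)-L(x)\le\ep_R+\mu H+(\gamma-\mu)M\le\ep_R+\gamma M+\kappa(H-M).
\]
The right side is nonnegative and independent of $s$, so it bounds $M$. Rearranging gives $M\le(\ep_R+\kappa H)/(1-\gamma+\kappa)$, and the bound follows from $L\le V^{\tilde\rho}$.

\textbf{Equality.}
Take $N=|\aS|$ regions $\{g_i,b_i\}$, an absorbing state $\bot$ outside them with reward $0$, and two actions $a_1,a_2$. Start at $g_1$. The pair $(g_i,a_1)$ earns $1$ and moves to a uniformly chosen $g_j$ with $j\ne i$. Every other state-action pair in region $i$ earns $1-\ep_R$. It moves to $\bot$ with probability $\kappa/\gamma$, and otherwise to a uniformly chosen $b_j$ with $j\ne i$. Each region has two options, one always playing $a_1$ and the other always playing $a_2$.

The weight of reaching a given other region is $\gamma/(N-1)$ from $(g_i,a_1)$ and $(\gamma-\kappa)/(N-1)$ from the remaining pairs. The gaps are thus exactly $\ep_T$ and $\ep_R$. The two options have the same lower model, so $\tilde\rho$ may select $a_2$ everywhere, which earns $(1-\ep_R)/(1-\gamma+\kappa)$. Selecting $a_1$ everywhere earns $H$ and is optimal. The loss is
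\[
H-\frac{1-\ep_R}{1-\gamma+\kappa}=\frac{\ep_R+\kappa H}{1-\gamma+\kappa},
\]
as required. \qed

\end{document}
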